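\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Rcal}{\mathcal{R}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\str}{star}
\DeclareMathOperator*{\argmin}{argmin}

\title{An Elementary Analysis of Nonparametric Jackknife\\
Instrumental Variable Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonparametric jackknife instrumental variable estimator (npJIVE) of Bibaut,
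Kallus, and Lal learns a structural function from many weak instruments by
multiplying residual averages from two folds. Its convergence theorem was derived
from Talagrand's inequality, peeling, and the critical radii of two product
classes, one of them data dependent. We give a short proof that uses only
symmetrization, contraction, and bounded differences. A clipping step lets us
dispense with the product classes, so we obtain the full convergence rate under
fewer assumptions and in finite samples. We then consider the theorem's second
assertion, consistency in $L_2$, which is false as printed. We prove it under two
conditions that the original argument uses implicitly, and we show that neither
can be dropped.
\end{abstract}

\section{Introduction}

In nonparametric instrumental variable (NPIV) regression one observes an
instrument $A$, a regressor $S$, and an outcome $Y$, and seeks a function $h$ with
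\begin{equation}\label{eq:npiv}
\EE[Y-h(S)\mid A]=0
\end{equation}
\citep{NP03}. With many weak instruments, $A$ takes $K$ values, each observed $n$
times, and $N=nK$ may grow while $n$ stays bounded. Squaring a sample moment then
creates a bias that does not vanish.

In linear models, the jackknife of \citet{AIK99} removes this bias.
\citet{BKL24}, henceforth BKL, carried the idea over to general hypothesis
classes. Their estimator, npJIVE, splits each cell $\{A=a\}$ in two and multiplies
the two sample moments. Their main result, Theorem~1, bounds the violation of
\eqref{eq:npiv} (the \emph{weak norm} of the error) in terms of critical radii,
and asserts consistency in $L_2$ (the \emph{strong norm}). \citet{LKB25} develop
the method further and state rates for classes with controlled sup-norm covering
numbers. We keep the generality of BKL, where such covers need not exist.

BKL's proof first derives a local maximal inequality from Talagrand's inequality
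by peeling. It applies that inequality to four function classes, working within
cells, across cells, and conditionally on a fold. It then compares the estimator
with the population Tikhonov solution along a line segment.

Our proof starts from the fact that the Rademacher complexity of a product is
bounded by the complexity of each factor times the sup norm of the other. The
error in the empirical risk consists of two kinds of products. In the first, both
factors are centered cell averages. These are uniformly small, so the product
bound applies directly once we treat cells as the observations. In the second, one
factor is the projected error, which is controlled only in mean square. We clip
it. The part we remove is small in $L_1$ and is paired with a uniformly small cell
average. The part we keep is bounded, and for it the product bound and the bounded
differences inequality suffice.

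The paper is arranged around three results.
\begin{enumerate}
\item In Section~\ref{sec:weak}, we give a finite-sample bound that contains the
weak norm rate of BKL and needs no assumption on product classes. The entire
proof is Appendix~\ref{app:weak}.
\item In Section~\ref{sec:strong}, we deduce strong norm consistency from the same
estimate, under a lower bound on the penalty and a separation condition on the
population problem. We verify the latter in two standard settings.
\item In Section~\ref{sec:counter}, we show that consistency can fail under the
printed hypotheses of BKL when either condition is omitted. That assertion
therefore cannot be proved verbatim.
\end{enumerate}

The estimator, the target rate, and the expansion of the risk around its mean are
due to BKL. The devices we combine are also known. The product bound is a standard
consequence of polarization and the contraction principle \citep{LT91}. Rescaling
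into a star hull in place of peeling follows \citet{BBM05}. Splitting a vector
into a bounded part and a part that is small in $L_1$ is classical, and clipping
for grouped data appears in \citet{BF25}, who build it into the loss; here it
enters only the analysis. Obtaining strong norm consistency from a Tikhonov
penalty follows BKL, \citet{BKM22}, and classical regularization theory
\citep{EHN96}.

\section{The npJIVE Estimator and Its Guarantees}

We observe independent units $(A_i,S_i,Y_i)$, $i=1,\dots,N$. The cell labels
$A_i\in[K]$ and the fold labels $V_i\in\{0,1\}$ are fixed. Each cell has $n/2$
units in each fold, and units in the same cell have the same law. For a function
$f(A,S,Y)$, set
\[
[\T_Kf](a)=\EE[f\mid A=a],\qquad
[\widehat\T_{K,v}f](a)=\frac2n\sum_{i:A_i=a,\,V_i=v}f(a,S_i,Y_i).
\]
Let $\|f\|_{(a)}^2=\EE[f^2\mid A=a]$ and $\|f\|^2=K^{-1}\sum_a\|f\|_{(a)}^2$, with
inner product $\langle\cdot,\cdot\rangle$. For functions of $a$ alone,
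$\langle f,f'\rangle=K^{-1}\sum_af(a)f'(a)$.

As in BKL, $|Y|\le1$, every member of the hypothesis class $\Hcal$ is bounded by
$1$ in absolute value, and some $h_0\in\Hcal$ solves \eqref{eq:npiv}. The
estimator is
\[
\widehat h\in\argmin_{h\in\Hcal}\ \widehat R_1(h)+\lambda\|h\|_{2,N}^2,
\qquad
\widehat R_1(h)=\tfrac12\big\langle\widehat\T_{K,0}(Y-h),\,
\widehat\T_{K,1}(Y-h)\big\rangle,
\]
where $\lambda>0$ and $\|h\|_{2,N}^2=N^{-1}\sum_ih(S_i)^2$. We adopt the usual
convention that $\widehat h$ and all suprema are measurable. Limits are taken
along a sequence of problems with $N\to\infty$, in which every ingredient may
vary. The symbol $\lesssim$ hides only universal constants.

\subsection{Analysis in weak norm}\label{sec:weak}

With independent Rademacher signs $\epsilon_i$, define
\begin{align*}
\Rcal_N(\Fcal,r)&=\EE\sup_{f\in\Fcal:\|f\|\le r}\
\frac2N\sum_{i:V_i=0}\epsilon_if(A_i,S_i),\\
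\Rcal_{n,a}(\Fcal,r)&=\EE\sup_{f\in\Fcal:\|f\|_{(a)}\le r}\
\frac2n\sum_{i:A_i=a,\,V_i=0}\epsilon_if(a,S_i).
\end{align*}
Write $\Hcal^0=\Hcal-h_0$, $\Gcal^0=\{g-\T_Kg:g\in\Hcal^0\}$, and
$\str(\Fcal)=\{\gamma f:\gamma\in[0,1],f\in\Fcal\}$. We use three critical radii,
namely positive numbers satisfying
\[
\Rcal_N(\str(\Gcal^0),\widetilde\delta_N)\le\widetilde\delta_N^2,\qquad
\Rcal_N(\str(\T_K\Hcal^0),\breve\delta_N)\le\breve\delta_N^2,\qquad
\max_a\Rcal_{n,a}(\str(\Gcal^0),\delta_n)\le\delta_n^2 .
\]
Let $\delta_N$ be any number with
$\delta_N\ge\max(\widetilde\delta_N,\breve\delta_N)$.

\begin{theorem}[Weak norm rate]\label{thm:weak}
For $\zeta\in(0,1)$, put
\begin{equation}\label{eq:scales}
\delta=\delta_N+\sqrt{\frac{\log(e/\zeta)}N},\qquad
d=\delta_n+\sqrt{\frac{\log(eK/\zeta)}n},\qquad
\rho=\sqrt{\delta^2+\delta d}.
\end{equation}
With probability at least $1-\zeta$,
\[
\|\T_K(\widehat h-h_0)\|^2\lesssim\lambda+\rho^2 .
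\]
In particular, suppose that
\begin{equation}\label{eq:growth}
\delta_N^2=o(\lambda),\qquad N^{-1/2}=o(\delta_N),\qquad
\sqrt{\log(2K)/n}=o(\delta_n).
\end{equation}
Then for each fixed $\zeta$ and all large $N$, with probability at least
$1-\zeta$,
\[
\|\T_K(\widehat h-h_0)\|^2\lesssim\lambda+\delta_N\delta_n .
\]
\end{theorem}

\begin{remark}[Comparison with BKL]\label{rem:bkl}
BKL denote the within-cell radius by both $\widetilde\delta_n$ and $\delta_n$.
Their $\delta_N$ is the maximum of $\widetilde\delta_N$, $\breve\delta_N$, and two
more critical radii: $\bar\delta_N$ for $\{g\cdot\T_Kg:g\in\Hcal^0\}$, and
$\widehat\delta_N$ for the random class
$\{g\cdot\widehat\T_{K,0}g:g\in\Gcal^0\}$ given fold $0$. For a given
$\zeta\in(0,1/2)$ they assume
\[
\delta_N^2=o(\lambda),\qquad \sqrt{\log(K/\zeta)}=o(\delta_n),\qquad
\sqrt{\log|\log r|/m}=o(r),
\]
the last for $(r,m)=(\bar\delta_N,N)$, $(\widehat\delta_N,N)$, and $(\delta_n,n)$.
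(We have inserted the absolute value, which is needed when $r<1$. Their appendix
uses the second condition in the weaker form
$\sqrt{\log(K/\zeta)/n}=o(\delta_n)$.) In either form these assumptions imply
\eqref{eq:growth} for the choice
$\delta_N=\max(\widetilde\delta_N,\breve\delta_N,\bar\delta_N)$, which is no
larger than theirs. Theorem~\ref{thm:weak} thus contains their rate
$O(\lambda+\delta_N\delta_n)$, with a constant that does not depend on $\zeta$.
\end{remark}

\subsection{Analysis in strong norm}\label{sec:strong}

BKL also assert that $\|\widehat h-h_0\|=o_P(1)$, where $h_0$ is understood to be
the minimum norm solution. Their argument uses two things that are missing from
the statement. First, it bounds $\|\widehat h\|_{2,N}^2-\|h_0\|_{2,N}^2$ by
$O(\delta_N\delta_n/\lambda)$ and lets this tend to zero. Second, it infers that a
near-solution of nearly minimal norm is close to $h_0$. We express the second step
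through the population criterion
\[
Q(h)=\frac{\|\T_K(h-h_0)\|^2}{2\lambda}+\|h\|^2,
\]
in the form familiar from M-estimation.

\begin{definition}[Separation]
The solution $h_0$ is \emph{well separated} if every deterministic sequence
$h_N\in\Hcal$ with $Q(h_N)\le Q(h_0)+o(1)$ satisfies $\|h_N-h_0\|\to0$.
\end{definition}

Any minimum norm solution in $\Hcal$ has $Q\le Q(h_0)$, so it lies within $o(1)$
of a well separated $h_0$.

\begin{theorem}[Strong norm consistency]\label{thm:strong}
Suppose that \eqref{eq:growth} holds, $\lambda=O(1)$, and
$\delta_N\delta_n=o(\lambda)$. If $h_0$ is well separated, then
$\|\widehat h-h_0\|=o_P(1)$. If $\Hcal$ is convex, the converse also holds.
\end{theorem}

Part (a) of the next result covers a population problem that is fixed or has a
limit, and requires no source condition. Part (b) allows the problem to drift
arbitrarily.

\begin{proposition}[Sufficient conditions for separation]\label{prop:sep}
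The solution $h_0$ is well separated in each of the following cases.
\begin{enumerate}
\item[(a)] $\lambda\to0$, and $\Hcal$ and $h_0$ do not vary with $N$. There are a
probability measure $P$ and a bounded linear map $\T$ from $L_2(P)$ to a Hilbert
space such that $\|g\|\to\|g\|_{L_2(P)}$ and $\|\T_Kg\|\to\|\T g\|$ uniformly over
$g\in\Hcal\cup\Hcal^0$. In $L_2(P)$, the class $\Hcal$ is weakly closed (for
example, compact, or closed and convex), and $h_0$ is the unique element of least
norm in $\{h\in\Hcal:\T h=\T h_0\}$.
\item[(b)] There are $q_N:[K]\to\RR$ with $\|h_0-\T_K^*q_N\|\to0$ and
$\lambda\|q_N\|^2\to0$, where $\T_K^*$ is the adjoint of $\T_K$ acting on
functions of $S$.
\end{enumerate}
\end{proposition}

\subsection{Necessity of the added conditions}\label{sec:counter}

\begin{proposition}[Counterexamples]\label{prop:counter}
There are two sequences of problems that satisfy all the hypotheses of BKL listed
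in Remark~\ref{rem:bkl}, in which $\Hcal$ is fixed, compact, and convex,
$\lambda\to0$, and $h_0$ is the minimum norm solution, but $\|\widehat h-h_0\|$
does not tend to zero in probability. In the first, $h_0$ is well separated. In
the second, $\delta_N\delta_n=o(\lambda)$ and $h_0$ is the only solution of
\eqref{eq:npiv}.
\end{proposition}

\appendix

\section{Proof of Theorem \ref{thm:weak}}\label{app:weak}

\subsection{Maximal and product inequalities}

Let $X_1,\dots,X_m$ be independent bounded processes indexed by $h\in\Hcal$, not
necessarily identically distributed. For $p\ge1$, write
$\|Z\|_{L^p}=(\EE|Z|^p)^{1/p}$ and
\[
D(X)=\sup_h\Big|\frac1m\sum_j\big(X_j(h)-\EE X_j(h)\big)\Big|,\qquad
\Rad_p(X)=\Big\|\sup_h\Big|\frac1m\sum_j\epsilon_jX_j(h)\Big|\Big\|_{L^p}.
\]
We take three textbook facts as given.
\begin{itemize}
\item \emph{Symmetrization} \citep[Lemma~2.3.6]{VW96}:
$\|D(X)\|_{L^p}\le2\Rad_p(X)$.
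\item \emph{Contraction} \citep[Theorem~4.12]{LT91}: if $\varphi:\RR\to\RR$ is
$L$-Lipschitz and $\varphi(0)=0$, then $\Rad_p(\varphi(X))\le2L\Rad_p(X)$.
\item \emph{Bounded differences} \citep{McD89}: if a function $Z$ of $m$
independent variables changes by at most $c$ when any one of them is changed, then
$\PP(Z>\EE Z+s)\le\exp(-2s^2/(mc^2))$ for $s>0$.
\end{itemize}

\begin{lemma}
Suppose the pairs $(X_j,X_j')$ are independent across $j$, with $|X_j|\le B$ and
$|X_j'|\le B'$. Then
\begin{align}
\|D(X)\|_{L^p}&\lesssim\Rad_1(X)+B\sqrt{p/m},\label{eq:max}\\
\Rad_p(XX')&\lesssim B'\Rad_p(X)+B\Rad_p(X').\label{eq:prod}
\end{align}
\end{lemma}

\begin{proof}
Symmetrization gives $\EE D(X)\le2\Rad_1(X)$. Integrating the bounded differences
tail with $c=2B/m$ gives \eqref{eq:max}. For \eqref{eq:prod}, rescale so that
$B=B'=1$, write $XX'=(\frac{X+X'}2)^2-(\frac{X-X'}2)^2$, and apply contraction
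with $\varphi(z)=\min(z^2,1)$ to each square.
\end{proof}

\subsection{Decomposition of the empirical risk}

From now on $p=\log(e/\zeta)$, and $\delta,d,\rho$ are as in \eqref{eq:scales}.
Define the projected error and its normalized version,
\[
t_h=\T_K(h-h_0)=\T_K(h-Y),\qquad u_h=\frac{t_h}{\rho+\|t_h\|},
\]
and the centered residuals and their half-cell averages,
\[
w_i(h)=h(S_i)-Y_i-t_h(A_i),\qquad
x_{v,h}(a)=\frac2n\sum_{i:A_i=a,\,V_i=v}w_i(h).
\]
Thus $\|u_h\|\le1$, $|w_i|\le4$, and $\EE w_i(h)=0$. Since
$2\widehat R_1(h)=\langle t_h+x_{0,h},\,t_h+x_{1,h}\rangle$, we have
\begin{equation}\label{eq:decomp}
Z:=\sup_h\frac{\big|2\widehat R_1(h)-\|t_h\|^2\big|}{\rho+\|t_h\|}
\le\frac1\rho\sup_h|\langle x_{0,h},x_{1,h}\rangle|
+\sum_{v=0,1}\sup_h|\langle u_h,x_{v,h}\rangle| .
\end{equation}
We will show that $\|Z\|_{L^p}\lesssim\rho$. The critical radii enter only through
the next lemma, in which $t$ and $u$ denote the processes $t_h(A_i)$ and
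$u_h(A_i)$.

\begin{lemma}\label{lem:inputs}
Over the $N/2$ units of either fold,
$\Rad_1(u)+\Rad_1(t)+\Rad_1(w)\lesssim\delta$. Moreover,
$M=\max_{v,a}\sup_h|x_{v,h}(a)|$ satisfies $\|M\|_{L^{2p}}\lesssim d$.
\end{lemma}

\begin{proof}
The two folds have the same law. Our classes contain $0$, so inserting absolute
values in $\Rcal_N$ or $\Rcal_{n,a}$ costs at most a factor of $2$.

As $\rho\ge\breve\delta_N$, the function $\breve\delta_Nu_h$ belongs to
$\str(\T_K\Hcal^0)$ and has norm at most $\breve\delta_N$. Hence
$\Rad_1(u)\le2\breve\delta_N$.

Each $f$ in $\T_K\Hcal^0$ or $\Gcal^0$ has $\|f\|_{(a)}\le2$ for all $a$. If
$r\le2$ is a critical radius of the class, over a fold or a half-cell, then $rf/2$
lies in the star hull and has norm at most $r$. So the class has $\Rad_1\le4r$.
This also holds when $r>2$, because $|f|\le4$. In particular
$\Rad_1(t)\le4\breve\delta_N$. Next, $w_i(h)$ is the value of an element of
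$\Gcal^0$ plus $h_0(S_i)-Y_i$. The latter term does not depend on $h$, and over
$m$ units it adds at most $2/\sqrt m$ to $\Rad_1$. Therefore
$\Rad_1(w)\lesssim\delta$ over a fold and $\Rad_1(w)\lesssim d$ over a half-cell.

Finally, take $q=2\log(eK/\zeta)\ge2p$. Then $(2K)^{1/q}\le\sqrt e$, and
\eqref{eq:max} on each half-cell gives
\[
\|M\|_{L^{2p}}\le\|M\|_{L^q}
\le(2K)^{1/q}\max_{v,a}\Big\|\sup_h|x_{v,h}(a)|\Big\|_{L^q}
\lesssim d+\sqrt{q/n}\lesssim d.\qedhere
\]
\end{proof}

\subsection{Cross-fold term}

Draw one sign $\epsilon_a$ per cell and let
\[
W_v=\sup_h\Big|\frac1K\sum_a\epsilon_ax_{v,h}(a)\Big|
=\sup_h\Big|\frac2N\sum_{i:V_i=v}\epsilon_{A_i}w_i(h)\Big| .
\]
Given these signs, the processes $\epsilon_{A_i}w_i$ are independent, centered,
bounded by $4$, and have the same $\Rad_1$ as $w$. So \eqref{eq:max} and
Lemma~\ref{lem:inputs} give $\|W_v\|_{L^{2p}}\lesssim\delta$.

The $K$ products $x_{0,h}(a)x_{1,h}(a)$ are independent across cells, and they are
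centered because the folds are independent. Symmetrize over cells, apply
\eqref{eq:prod} conditionally on the data with $B=B'=M$, and use the
Cauchy--Schwarz inequality:
\begin{equation}\label{eq:cross}
\Big\|\sup_h|\langle x_{0,h},x_{1,h}\rangle|\Big\|_{L^p}
\lesssim\sum_v\|MW_v\|_{L^p}
\le\sum_v\|M\|_{L^{2p}}\|W_v\|_{L^{2p}}
\lesssim d\delta\le\rho^2 .
\end{equation}

\subsection{Linear term}

For $b>0$, let $\varphi(z)=\max(-b,\min(z,b))$. Since $|z-\varphi(z)|\le z^2/b$
and $\|u_h\|\le1$, the part removed by clipping satisfies
\[
|\langle u_h-\varphi(u_h),\,x_{v,h}\rangle|\le M/b\qquad\text{for all }h.
\]
The remaining part is
\[
\langle\varphi(u_h),x_{v,h}\rangle
=\frac2N\sum_{i:V_i=v}\varphi(u_h(A_i))\,w_i(h),
\]
an average of independent centered processes bounded by $4b$. By \eqref{eq:max},
\eqref{eq:prod}, contraction for $\varphi$, and Lemma~\ref{lem:inputs},
\[
\Big\|\sup_h|\langle\varphi(u_h),x_{v,h}\rangle|\Big\|_{L^p}
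\lesssim\Rad_1(u)+b\Rad_1(w)+b\sqrt{p/N}\lesssim\delta+b\delta .
\]
Adding the two parts and choosing $b=\sqrt{d/\delta}$ gives
\begin{equation}\label{eq:linear}
\Big\|\sup_h|\langle u_h,x_{v,h}\rangle|\Big\|_{L^p}
\lesssim\delta+b\delta+d/b=\delta+2\sqrt{\delta d}\lesssim\rho .
\end{equation}

\subsection{Weak norm rate}

By \eqref{eq:decomp}, \eqref{eq:cross}, and \eqref{eq:linear},
$\|Z\|_{L^p}\lesssim\rho$. Markov's inequality gives
$\PP(Z>e\|Z\|_{L^p})\le e^{-p}\le\zeta$. Hence, for a universal constant $C$, with
probability at least $1-\zeta$,
\begin{equation}\label{eq:uniform}
\big|2\widehat R_1(h)-\|t_h\|^2\big|\le C\rho\,(\rho+\|t_h\|)
\qquad\text{for all }h\in\Hcal .
\end{equation}
The definition of $\widehat h$ gives
$\widehat R_1(\widehat h)\le\widehat R_1(h_0)+\lambda$. Applying
\eqref{eq:uniform} at $\widehat h$ and at $h_0$, where $t_{h_0}=0$, we get
\[
\|t_{\widehat h}\|^2\le2\lambda+2C\rho^2+C\rho\|t_{\widehat h}\|
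\le2\lambda+\big(2C+\tfrac12C^2\big)\rho^2+\tfrac12\|t_{\widehat h}\|^2 .
\]
Thus $\|t_{\widehat h}\|^2\lesssim\lambda+\rho^2$. Under \eqref{eq:growth} with
$\zeta$ fixed, we eventually have $\delta\le2\delta_N$, $d\le2\delta_n$, and
$\delta_N^2\le\lambda$, which gives the second claim. \qed

\section{Strong norm proofs}

\subsection{Proof of Theorem \ref{thm:strong}}

Fix $\zeta$. The hypotheses give $\rho^2=o(\lambda)$ and $\delta\to0$. Let
$\Delta=\sup_h\big|\|h\|_{2,N}^2-\|h\|^2\big|$. Since
$h(S_i)=w_i(h)+t_h(A_i)+Y_i$, Lemma~\ref{lem:inputs} shows that the process
$h(S_i)$ has $\Rad_1\lesssim\delta$ over each fold. Symmetrization and
\eqref{eq:prod} then give $\EE\Delta\lesssim\delta\to0$.

Work on the event \eqref{eq:uniform}, with $N$ large. For a universal $C'\ge2$,
the set $\{h\in\Hcal:\|t_h\|^2\le C'\lambda\}$ contains $\widehat h$, by the weak
norm bound. It also contains every $h$ with $Q(h)\le Q(h_0)$, because
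$Q(h_0)\le1$. On this set, the criterion $\widehat R_1(h)/\lambda+\|h\|_{2,N}^2$,
which $\widehat h$ minimizes, differs from $Q(h)$ by at most
\[
\Delta+\frac{C\rho\,(\rho+\sqrt{C'\lambda})}{2\lambda}=\Delta+o(1).
\]
Since $\zeta$ was arbitrary, it follows that
\begin{equation}\label{eq:nearmin}
Q(\widehat h)=\inf_{\Hcal}Q+o_P(1).
\end{equation}
Hence there are numbers $\kappa_N\to0$ such that, with probability tending to one,
$\widehat h$ lies in $\{h\in\Hcal:Q(h)\le Q(h_0)+\kappa_N\}$. If $h_0$ is well
separated, the supremum of $\|h-h_0\|$ over this set tends to zero. This proves
consistency.

Conversely, suppose that $\Hcal$ is convex and $\|\widehat h-h_0\|=o_P(1)$. Then
$Q(\widehat h)\ge\|\widehat h\|^2=Q(h_0)+o_P(1)$, so \eqref{eq:nearmin} gives
$\inf_\Hcal Q\ge Q(h_0)-o(1)$. If $Q(h_N)\le Q(h_0)+o(1)$, the parallelogram law
yields
\[
\tfrac14\|h_N-h_0\|^2
\le\frac{Q(h_N)+Q(h_0)}2-Q\Big(\frac{h_N+h_0}2\Big)\le o(1).
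\]
So $h_0$ is well separated. \qed

\subsection{Proof of Proposition \ref{prop:sep}}

Let $h_N\in\Hcal$ satisfy $Q(h_N)\le Q(h_0)+o(1)$.

(a) We have $\|t_{h_N}\|^2\le2\lambda(1+o(1))\to0$ and
$\|h_N\|^2\le\|h_0\|^2+o(1)$. By uniform convergence, $\T(h_N-h_0)\to0$ and
$\limsup\|h_N\|_{L_2(P)}\le\|h_0\|_{L_2(P)}$. Every subsequence of the bounded
sequence $(h_N)$ has a further subsequence converging weakly to some
$\bar h\in\Hcal$. This limit satisfies $\T\bar h=\T h_0$ and
$\|\bar h\|_{L_2(P)}\le\|h_0\|_{L_2(P)}$, so $\bar h=h_0$. Thus $h_N$ converges
weakly to $h_0$, and
\[
\limsup\|h_N-h_0\|_{L_2(P)}^2
=\limsup\|h_N\|_{L_2(P)}^2-\|h_0\|_{L_2(P)}^2\le0 .
\]
Uniform convergence of the norms gives $\|h_N-h_0\|\to0$.

(b) Put $g=h_N-h_0$, so that $\|g\|\le2$. Completing the square,
\begin{align*}
Q(h_N)-Q(h_0)
&=\|g\|^2+\frac{\|\T_Kg\|^2}{2\lambda}+2\langle q_N,\T_Kg\rangle
+2\langle h_0-\T_K^*q_N,g\rangle\\
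&\ge\|g\|^2-2\lambda\|q_N\|^2-4\|h_0-\T_K^*q_N\| .
\end{align*}
Hence $\|g\|\to0$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

Take $n=2$ and $K\to\infty$. Let $S\in\{-1,1\}$ with $\EE[S\mid A=a]=(-1)^a\mu$,
let $Y=S$, and let $\Hcal=\{s\mapsto\theta s:|\theta|\le1\}$. Write $S_{a,v}$ for
the observation in cell $a$ and fold $v$. Then $\widehat h(s)=\widehat\theta s$,
where $\widehat\theta$ minimizes
\begin{equation}\label{eq:toy}
\tfrac12(1-\theta)^2U+\lambda\theta^2\quad\text{over }[-1,1],
\qquad U=\frac1K\sum_aS_{a,0}S_{a,1}.
\end{equation}
Each of the four classes used by BKL lies in the span of a single function (given
fold $0$, in the case of the random class). By Cauchy--Schwarz, their localized
complexities at radius $r$ are at most $r/\sqrt K$ over a fold and at most $r$
over a half-cell. For $K\ge3$ we may therefore take all four pooled radii equal to
$K^{-2/5}$, and $\delta_n=\log K$. Every hypothesis in Remark~\ref{rem:bkl} then
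holds as soon as $K^{-4/5}=o(\lambda)$.

\paragraph{First example.}
Let $\mu=0$ and $\lambda=K^{-2/3}$. The minimum norm solution is $h_0=0$. It is
well separated because $Q(h)=\|h\|^2$ on $\Hcal$. Now $U$ is the mean of $K$
independent Rademacher signs and $\sqrt K\lambda\to0$, so
$\PP(U<-2\lambda)\to1/2$ by the central limit theorem. On that event
\eqref{eq:toy} is strictly concave, so its minimum is at an endpoint and
$\|\widehat h-h_0\|=1$.

\paragraph{Second example.}
Let $\mu=K^{-2}$ and $\lambda=K^{-1/4}$, so that $\delta_N\delta_n=o(\lambda)$.
Every function on $\{-1,1\}$ is affine and $\EE[S\mid A]$ takes two values, so
$h_0(s)=s$ is the only solution of \eqref{eq:npiv}. Since $\EE U=\mu^2$ and
$\mathrm{Var}(U)\le1/K$, we have $U=o_P(\lambda)$. Comparing \eqref{eq:toy} at
$\widehat\theta$ and at $0$ gives $\lambda\widehat\theta^2\le2|U|$. Therefore
$\widehat\theta\to0$ and $\|\widehat h-h_0\|\to1$ in probability. \qed

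\end{document}
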